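\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{noitemsep,topsep=3pt}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\lwl}{$\delta$-$k$-\textsf{LWL}}

\title{Weisfeiler and Leman go stable: Higher-order embeddings of the graph edit distance with linearly many tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful graph embedding should keep similar graphs close and different graphs apart, at every graph size, and it should not process all $k$-tuples of vertices. We introduce a variant of the local $k$-dimensional Weisfeiler-Leman algorithm that uses linearly many tuples and messages on every graph and is Lipschitz in the normalized edit distance. Our main theorem determines when it also keeps distant graphs apart. On an almost wide class closed under subgraphs and disjoint unions, it does so if and only if the class has bounded expansion and its bounded-degree parts are hyperfinite. Degrees are unrestricted, and vertex features may come from any metric space. The theorem covers minor-free graphs, graphs with few crossings per edge, and ball graphs of bounded ply in any fixed dimension, and hence classes on which no Weisfeiler-Leman dimension decides isomorphism. On all of them, the decision version of robust graph isomorphism is solved in nearly cubic time. A neural architecture inherits both guarantees. In contrast, we prove that no graph kernel has both, even on unlabeled graphs of treewidth two.
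\end{abstract}

\section{Introduction}
Supervised learning with graphs relies on embeddings, computed either by graph kernels or by graph neural networks (GNNs). Standard GNNs are no stronger than the $1$-dimensional Weisfeiler-Leman algorithm~\cite{Mor19,Xu19}. The $k$-dimensional algorithm is stronger, but it stores $n^k$ tuples, and a single edit can change all of their colors. Morris, Rattan, and Mutzel~\cite{MRM} introduced a local version, the \lwl, in which the components of a tuple move along edges. They posed the problem of obtaining expressivity, scalability, and resistance to overfitting together. They also named the $n^k$ tuples as the main remaining obstacle, and called for an analysis that goes beyond isomorphism testing.

The edit distance, normalized by the number of edges, gives a precise form to these demands. Call an embedding \emph{stable} if graphs at small edit distance have close images, and \emph{complete} if graphs at large edit distance have distant images, in both cases with bounds independent of the graph size. Stability prevents a predictor from reacting to a few edges. Completeness ensures that no macroscopic information is lost. On all sparse graphs, an efficient embedding with both properties is unlikely to exist~\cite{OWWZ}. We ask on which classes local higher-order refinement provides one.

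\xhdr{Present work} We define the \emph{anchored} $k$-dimensional Weisfeiler-Leman algorithm. One component of a tuple moves along edges, as in the \lwl. The other components are restricted to the few vertices that a short random walk from it is likely to hit. We prove the following.
\begin{enumerate}
\item On every graph, the algorithm uses linearly many tuples and messages, and it is stable (Proposition~\ref{stable}).
\item On almost wide classes, it is complete exactly when the class has bounded expansion and its bounded-degree parts are hyperfinite (Theorem~\ref{main}). Almost wide classes include all classes with an excluded topological minor and the geometric classes of Corollary~\ref{examples}. Only one of the two compared graphs has to belong to the class.
\item On the classes where it is complete, the corresponding GNN approximates every edit-Lipschitz target, with order, depth, and Lipschitz constant independent of the graph size (Theorem~\ref{neural}).
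\item No embedding into a Hilbert space is both stable and complete on graphs of treewidth two, whatever its running time (Theorem~\ref{kernel}).
\end{enumerate}

\xhdr{Related work} Newman and Sohler~\cite{NS} showed that hyperfinite graphs of bounded degree are determined, up to few edits, by the frequencies of their neighborhoods; see also~\cite{Elek12,Schramm}. This is the bounded-degree, featureless case of our sufficiency result. For unbounded degrees, related results are known for forests~\cite{KY} and outerplanar graphs~\cite{BKN}. O'Donnell et al.~\cite{OWWZ} proved conditional hardness of robust isomorphism, reported an algorithm of Wu et al.\ for trees, and asked about planar and bounded-treewidth graphs. Corollary~\ref{examples} answers the decision version of that question. Computing the edit distance exactly is NP-hard for trees~\cite{GRW}. Additive $\varepsilon n^2$ guarantees~\cite{DGNN} are vacuous on sparse graphs.

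A constant Weisfeiler-Leman dimension identifies minor-free graphs~\cite{Grohe}, and dimension two of the folklore variant identifies planar graphs~\cite{GMRV}. These results assume exactly equal colors and give no stability. SpeqNets~\cite{Speq} keep only tuples with few connected components, but a star still has $\Theta(n^{k-1})$ connected tuples.

Our recursive use of optimal transport follows behavioral metrics~\cite{vBW} and their counterparts for the $1$-dimensional algorithm~\cite{Boker,Chen,CJ}; see also~\cite{BGG} on transport and graph similarity. The anchor weights are truncated personalized PageRank vectors, in the spirit of~\cite{ACL}. Theorem~\ref{kernel} transfers an argument of Khot and Naor~\cite{KN} to unlabeled graphs. Other borrowed techniques are credited where they are used.

\section{Preliminaries}
Graphs are finite and simple and have no isolated vertices. Each vertex $v$ has a feature $l(v)$ in a metric space whose metric $\dist$ is bounded by $1$. This includes discrete labels from any alphabet. For a graph with $n$ vertices and $m$ edges, $d(v)$ is the degree of $v$, $P$ is the transition matrix of the simple random walk, and $\pi(v)=d(v)/2m$. We put
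\[
K=\sum_{s\ge0}2^{-s-1}P^s,\qquad\text{so that}\qquad K=\tfrac12 I+\tfrac12PK,\qquad d(u)K(u,v)=d(v)K(v,u).
\]
For a pseudometric $D$, the transport distance $W_D(\mu,\nu)$ is the least expected value of $D$ under a coupling of $\mu$ and $\nu$.

\xhdr{Edit distance} Let $G$ and $H$ both have $m$ edges. An \emph{alignment} is an injective partial map $f$ from $V(G)$ to $V(H)$. An edge $uv$ of $G$ is \emph{preserved} if $f(u)f(v)$ is an edge of $H$. A preserved edge costs the average of $\dist(l(u),l(f(u)))$ and $\dist(l(v),l(f(v)))$, and every other edge costs $1$. The \emph{cost} of $f$ is the average cost of an edge of $G$, and $\ed(G,H)$ is the least cost of an alignment. Whenever we write $\ed(G,H)$, the two graphs have equally many edges.

\xhdr{Sparse classes} A \emph{class} is always closed under subgraphs and disjoint unions, and membership does not depend on features. The $r$-subdivision of a graph replaces each edge by a path with $r$ inner vertices. We use three standard notions in the following forms; see~\cite{NOdM}. A class $\cC$
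\begin{itemize}
\item has \emph{bounded expansion} if, for every $r\geq 0$, the graphs whose $r$-subdivision lies in $\cC$ have bounded minimum degree;
\item is \emph{almost wide} if there is $h$ such that, for every $r$, there is $N$ for which no member contains $h$ vertices together with $N$ disjoint connected sets, each consisting of at most $r$ further vertices and adjacent to all $h$ vertices;
\item is \emph{hyperfinite} if, for every $\eta>0$, deleting at most an $\eta$-fraction of the edges splits every member into components of size bounded in terms of $\eta$.
\end{itemize}
We write $\cC_d$ for the members of maximum degree at most $d$. An \emph{elimination forest} of a graph is a rooted forest on its vertices in which every edge joins an ancestor and a descendant. We need two known facts.
\begin{description}
\item[(F1)] If $\cC$ has bounded expansion, then for every $p$ its members can be vertex-colored with a bounded number of colors so that any $p$ colors induce a graph with an elimination forest of height at most $p$~\cite{NOdM}.
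\item[(F2)] If $\cC_d$ is hyperfinite and $\eta>0$, then for every member and all nonnegative vertex weights, deleting vertices carrying at most an $\eta$-fraction of the weight leaves components of size bounded in terms of $\cC_d$ and $\eta$~\cite{RWZ}; see also~\cite{Elek21}.
\end{description}

\section{Anchored $k$-dimensional Weisfeiler-Leman algorithm}
Fix $k\ge3$. Define matrices by $\alpha_0=0$ and
\[
\alpha_{s+1}=\big(\tfrac12I+\tfrac12P\alpha_s-\tfrac1k\big)_+,
\]
where the subtraction and the positive part are entrywise. Let $\alpha=\alpha_k$, and call $a$ an \emph{anchor} of $v$ if $\alpha(v,a)>0$. Induction gives
\begin{equation}\label{alpha}
0\le K-\alpha\le 2^{-k}+2/k,\qquad\text{and}\qquad K(v,a)>1/k\ \text{ for every anchor $a$ of $v$}.
\end{equation}
In particular, each vertex has fewer than $k$ anchors.

An \emph{anchored tuple} $(v,\vec a)$ consists of a \emph{root} $v$ followed by at most $k-1$ anchors of $v$, with repetitions allowed. Let $\omega(v,\vec a)=\min_i\alpha(v,a_i)$, with $\omega=1$ if $\vec a$ is empty. There are three kinds of \emph{moves}.
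\begin{description}
\item[Slide.] Go to $(w,\vec a)$ with probability $P(v,w)\,\omega(w,\vec a)$.
\item[Append.] Go to $(v,\vec a,b)$ with probability $\alpha(v,b)$.
\item[Delete $i$.] Remove $a_i$.
\end{description}
All remaining probability, and every move that the length of the tuple forbids, leads to an absorbing state $\bot$. A slide leads to a local $1$-neighbor in the sense of~\cite{MRM}.

We now refine distances instead of colors. Let $\vec x,\vec y$ be anchored tuples, possibly of different graphs. Set $D_0(\vec x,\vec y)=1$ if they differ in length or in the pattern of equalities among their entries. Otherwise, set
\[
D_0(\vec x,\vec y)=\max_{i,j}\ \max\Big\{\dist(l(x_i),l(y_i)),\ 1-\frac{\min\{d(x_i),d(y_i)\}}{\max\{d(x_i),d(y_i)\}},\ |\alpha(x_i,x_j)-\alpha(y_i,y_j)|\Big\}.
\]
The state $\bot$ has distance $1$ from every tuple. With $Q$ ranging over the moves, let
\[
D_{t+1}(\vec x,\vec y)=\max\Big\{D_0(\vec x,\vec y),\ \max_Q W_{D_t}\big(Q(\vec x,\cdot),Q(\vec y,\cdot)\big)\Big\},\qquad
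\Delta_k(G,H)=W_{D_k}(\pi_G,\pi_H).
\]
Here vertices are viewed as tuples of length one. The $D_t$ form a nondecreasing sequence of pseudometrics bounded by $1$. Unlike the usual initial coloring, $D_0$ ignores adjacency. Otherwise, a single edge between the two high-degree vertices of $K_{2,n}$ would be visible from every root.

\begin{proposition}\label{stable}
For fixed $k$, a graph has $O(n)$ anchored tuples and $O(m)$ transitions, and $\Delta_k$ can be computed with $\tilde O(m^3)$ arithmetic operations and evaluations of $\dist$. For all graphs,
\[
\Delta_k(G,H)\le k2^{k+5}\ed(G,H).
\]
\end{proposition}

See Appendix~\ref{app:stable} for the proof. We say that the algorithm is \emph{complete on $\cC$} if, for every $\varepsilon>0$, there are $k$ and $\gamma>0$ such that
\[
\Delta_k(G,H)\le\gamma\quad\Longrightarrow\quad\ed(G,H)\le\varepsilon
\]
for all $G$ in $\cC$, all graphs $H$ with the same number of edges, and all features.

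\begin{theorem}\label{main}
For an almost wide class $\cC$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The anchored algorithm is complete on $\cC$.
\item $\cC$ has bounded expansion, and $\cC_d$ is hyperfinite for every $d$.
\end{enumerate}
The implication from (i) to (ii) holds for every class.
\end{theorem}

Under (ii), we therefore have the two-sided estimate
\begin{equation}\label{twosided}
\frac{\Delta_k(G,H)}{k2^{k+5}}\ \le\ \ed(G,H)\ \le\ \varepsilon+\frac{\Delta_k(G,H)}{\gamma}.
\end{equation}

\begin{corollary}\label{examples}
For fixed $p$ and $q$, the algorithm is complete on
\begin{enumerate}[label=(\alph*)]
\item the graphs without a $K_p$ minor;
\item the graphs that can be drawn in the plane with at most $p$ crossings per edge;
\item the subgraphs of intersection graphs of balls in $\mathbb R^q$ that cover no point more than $p$ times.
\end{enumerate}
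For each of these classes and each $\varepsilon>0$, there is $\varepsilon'>0$ such that $\tilde O(m^3)$ operations distinguish $\ed(G,H)\le\varepsilon'$ from $\ed(G,H)>\varepsilon$, for $G$ in the class and arbitrary $H$. On a class $\cC$ with an excluded topological minor, the algorithm is complete if and only if every $\cC_d$ is hyperfinite.
\end{corollary}

See Appendix~\ref{app:examples} for the proof. For $p\geq1$, class (b) contains a subdivision of every graph. Exact isomorphism on it is thus as hard as in general, and its Weisfeiler-Leman dimension is unbounded~\cite{CFI}.

\xhdr{From local to global distances: proof of Theorem~\ref{main}} Necessity follows from counting lifts and from compactness (Appendix~\ref{app:nec}). For sufficiency (Appendix~\ref{app:suf}), the usual method for bounded degree is to cut both graphs into small pieces and compare the frequencies of finitely many types. This fails here, since a star cannot be cut and a type may occur only once.

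Instead, we group vertices of comparable degree into \emph{blocks}. Almost every block is attached to the vertices of much larger degree through fewer than $h$ \emph{guards}. Discarding the vertices whose degrees lie in a random set of intervals, the same set in both graphs, makes all chains of guards finite. We then align the graphs in order of chain length. At each stage, the transport plans give a fractional matching that respects the guards already aligned. We round it by a stable matching in a Poisson random graph. This matching is nearly perfect, and nearby vertices of a block make the same choice in it.

\section{Higher-order neural architectures and kernels}
An \emph{anchored $k$-GNN} assigns vectors to the anchored tuples and to $\bot$. It starts with features $f^{(0)}$ and computes, for $0\le t<k$,
\[
f^{(t+1)}(\vec x)=\mathrm{mrg}_t\Big(f^{(0)}(\vec x),\ \Big(\sum_{\vec y}Q(\vec x,\vec y)\,\mathrm{agg}_{t,Q}\big(f^{(t)}(\vec y)\big)\Big)_Q\Big).
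\]
Its output is $\mathrm{out}(G)=\sum_v\pi(v)\,\mathrm{agg}(f^{(k)}(v))$. Each layer sends $O(m)$ messages. We use the maximum norm throughout. The network is \emph{nonexpansive} if $f^{(0)}$ is $1$-Lipschitz with respect to $D_0$ and all merge and aggregation maps are $1$-Lipschitz.

\begin{theorem}\label{neural}
Every nonexpansive anchored $k$-GNN satisfies $\|\mathrm{out}(G)-\mathrm{out}(H)\|\le\Delta_k(G,H)$. For each finite family of graphs, one such network attains equality on all pairs from the family.

Moreover, let $\varepsilon,k,\gamma$ satisfy~\eqref{twosided} on $\cC$. Let $y$ be a real function on a finite family of $m$-edge members of $\cC$ with $|y(G)-y(H)|\le\ed(G,H)$. Then some nonexpansive anchored $k$-GNN, followed by a $(1/\gamma)$-Lipschitz function, approximates $y$ within $\varepsilon$.
\end{theorem}

A graph kernel is an inner product of feature vectors in a Hilbert space. The next result shows that no kernel has an analogue of~\eqref{twosided}.

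\begin{theorem}\label{kernel}
For infinitely many $m$, there is a family of featureless $m$-edge graphs of treewidth two with the following property. If a map into a Hilbert space sends all pairs with $\ed\ge1/340$ to points at distance at least $1$, then it sends some pair with $\ed=O(1/\log m)$ to points at distance at least $1/4$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:neural}.

\section{Practicality and remaining barriers}
The exponents in our running times depend neither on $k$ nor on the class. However, Theorem~\ref{main} is proved by compactness and gives no explicit $k$ or $\gamma$. The algorithm of Corollary~\ref{examples} decides closeness without returning an alignment. Theorem~\ref{neural} bounds the order, the depth, the number of messages, and the Lipschitz constant, but not the width. Stability is a guarantee against perturbations of the input, and we claim no bound on sample complexity. Finally, we do not know whether almost wideness can be dropped from Theorem~\ref{main}. It is used only in Lemma~\ref{guards}(c).

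\section{Conclusion}
Local higher-order refinement can be restricted to linearly many tuples and made stable under edits. Among almost wide classes, we characterized those on which it then captures the edit distance. On these classes, a neural architecture is stable and complete at all graph sizes, a combination that kernels cannot achieve even at treewidth two. Explicit rates and an empirical study are natural next steps.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{stable}}\label{app:stable}
A vertex $v$ is the root of at most $k^k$ tuples, each with $O(d(v)+k)$ transitions. A transport problem with $a$ sources and $b$ sinks takes $\tilde O(ab(a+b))$ operations. Summing over pairs of roots gives $\tilde O(m^3)$.

Let $f$ be an alignment of cost $c$, and identify $v$ with $f(v)$. For $v$ in the domain of $f$, let $p(v)$ be the number of preserved edges at $v$, multiplied by $1-\dist(l_G(v),l_H(v))$, and put
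\[
\beta(v)=1-\frac{p(v)}{\max\{d_G(v),d_H(v)\}}.
\]
For the other vertices of $G$, put $p(v)=0$ and $\beta(v)=1$. Since $\sum_vp(v)=2m(1-c)$ and $\max\{d_G,d_H\}-p\le(d_G-p)+(d_H-p)$, we have
\begin{equation}\label{beta}
\E_\pi\beta\le2c.
\end{equation}
Moreover, $\beta(v)$ bounds the feature and degree terms of $D_0$ at $v$. Steps from $v$ in $G$ and $H$ can be coupled to use the same edge, except with probability $\beta(v)$.

Below, $P$ and $K$ refer to $G$. On the domain of $f$, let $e_s(v)$ be the $\ell_1$-distance between the rows $\alpha_s(v,\cdot)$ of the two graphs, and put $e_s=0$ elsewhere. Then $e_{s+1}\le\beta+\frac12Pe_s$, so $e:=e_k\le2K\beta$. Also $\beta\le2K\beta$.

Let $\vec x$ be a tuple with root $v$ that is anchored in both graphs. Each of its entries $a$ has $K(v,a)>1/k$, so its two copies have $D_0$-distance at most $2k(K^2\beta)(v)$. Every move can be coupled to give the same result in both graphs, except with probability $(\beta+e+Pe)(v)$. By induction, the $D_t$-distance between the two copies is at most $B_t(v)$, where
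\[
B_0=2kK^2\beta+\beta+e+Pe,\qquad B_{t+1}=B_0+B_t+PB_t.
\]
Stationarity gives $\E_\pi B_k\le2^{k+1}(2k+5)\cdot2c$. Finally, $\pi_G$ and $\pi_H$ can be coupled to agree, except with probability $c$. Hence $\Delta_k\le c+\E_\pi B_k\le k2^{k+5}c$. \qed

\section{Proof of Theorem~\ref{main}: Necessity}\label{app:nec}
The examples in this section have no features.

\xhdr{Unbounded expansion} Suppose that, for some $r$, the class contains $r$-subdivisions of graphs with arbitrarily large minimum degree. Given $k$, let $G_0\in\cC$ be the $r$-subdivision of a graph $X$ with minimum degree greater than $k$. A \emph{$T$-lift} of $G_0$ has vertex set $V(G_0)\times[T]$ and a perfect matching above each edge of $G_0$. It is the $r$-subdivision of a lift of $X$.

In $G_0$ and in its lifts, induction on $s$ shows the following. The row $\alpha_s(v,\cdot)$ of a branch vertex is supported on $v$. The row of a subdivision vertex is supported on its own path, including the two ends. The values depend only on positions along the path. Indeed, at a branch vertex $v$, each $a\ne v$ receives a contribution from at most one neighbor, and the truncation removes it. Hence the projection onto $G_0$ preserves the data used by $D_0$, commutes with all moves, and maps $\pi$ to $\pi$. So any two lifts have $\Delta_k=0$.

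Let $G\in\cC$ consist of $T$ copies of $G_0$, and let $G_0$ have $n_0$ vertices and $m_0$ edges. As $T\to\infty$, there are $(T!)^{m_0}=T^{(m_0+o(1))T}$ lifts. A graph on the same vertex set within distance $\varepsilon$ of $G$ is specified by an alignment, the set of preserved edges, and at most $\varepsilon Tm_0$ further edges. There are at most $T^{(n_0+2\varepsilon m_0+o(1))T}$ such graphs. For $\varepsilon=1/(5(r+1))$, the bound $|E(X)|\ge2|V(X)|$ gives
\[
n_0+2\varepsilon m_0\le(r+0.9)|E(X)|<m_0.
\]
Thus some lift $H$ has $\ed(G,H)>\varepsilon$, although $\Delta_k(G,H)=0$. Since $\varepsilon$ does not depend on $k$, (i) fails.

\xhdr{Failure of hyperfiniteness} If $\cC_d$ is not hyperfinite, there are $\varepsilon>0$ and graphs $G_i\in\cC_d$ in which deleting at most an $\varepsilon$-fraction of the edges always leaves a component with more than $i$ vertices. Fix $k$ and $\gamma$. Vertices with isomorphic rooted balls of radius $3k+1$ have $D_k$-distance zero. There are finitely many such balls, so their distribution under $\pi$ converges along a subsequence.

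In this subsequence, take $j$ large and $i$ much larger. Let $H$ consist of copies of $G_j$ and fewer than $|E(G_j)|$ isolated edges, with $|E(G_i)|$ edges in total. Then $\Delta_k(G_i,H)\le\gamma$. The edges preserved by any alignment form components with at most $|V(G_j)|\le i$ vertices, so $\ed(G_i,H)>\varepsilon$. \qed

\section{From local to global distances: Sufficiency in Theorem~\ref{main}}\label{app:suf}
Let $\cC$ satisfy (ii) and be almost wide with parameter $h\ge2$. Suppose that (i) fails. Then there are $\varepsilon_0>0$ and pairs $G_k\in\cC$, $H_k$ with $\Delta_k(G_k,H_k)\le1/k$ and $\ed(G_k,H_k)>\varepsilon_0$. Pass to an ultraproduct along a nonprincipal ultrafilter, as in~\cite{ES}. We obtain internal graphs $G,H$ and an infinite integer $k$ satisfying the same inequalities. We will construct an internal alignment of cost less than $\varepsilon_0$.

\xhdr{Conventions} We write $x\approx y$ if $x-y$ is infinitesimal, and $o(1)$ for an infinitesimal. A positive number is \emph{appreciable} if it is not infinitesimal. We write $x\lesssim y$ if $x/y$ is finite, and $x\ll y$ if $x/y\approx0$. The parameters $\varepsilon,\eta,\theta,\zeta$ and their decorated versions are standard positive reals. By~\eqref{alpha}, $\alpha\approx K$ entrywise.

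The Loeb measure of $\pi$ is also denoted by $\pi$, and ``almost every vertex'' refers to $G$. We use the following standard facts~\cite{Cutland}. Measurable sets are approximated from inside and outside by internal sets. Fubini's theorem holds for the Loeb measure of an internal product. An internal property of all finite positive integers holds for some infinite integer (\emph{overspill}). Internal families attain their extrema here, so an internal family of infinitesimal numbers has an infinitesimal maximum, and an internal family of appreciable numbers has an appreciable minimum. All sets below are measurable, because their definitions quantify only over standard integers and over internally enumerated sets of finite size.

\subsection{Blocks and local isomorphisms}
For a vertex $v$ of $G$ or $H$, let
\[
A(v)=\{a\colon K(v,a)\text{ is appreciable}\},\qquad L_\theta(v)=\{u\colon K(u,v)\ge\theta,\ K(v,u)\ge\theta\}.
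\]
If $K(v,a)\ge\theta$, then $P^s(v,a)\ge\theta/2$ for some $s\le\lceil\log_2(2/\theta)\rceil$. Thus $a\in A(v)$ if and only if $P^s(v,a)$ is appreciable for some finite $s$. The set $A(v)$ is countable. For $a\in A(v)$, we have $A(a)\subseteq A(v)$ and $d(v)\lesssim d(a)$. The \emph{block} of $v$ is
\[
[v]=\bigcup_\theta L_\theta(v)=\{a\in A(v)\colon d(a)\lesssim d(v)\}.
\]
Blocks partition the vertices. For measurable $Y$, stationarity gives
\begin{equation}\label{null}
\pi\{v\colon K(v,a)\ge\theta\text{ for some }a\in Y\}\le\pi(Y)/\theta.
\end{equation}
Hence a property of almost every vertex holds throughout $A(v)$ for almost every $v$.

A vertex $b$ is a \emph{guard} of $v$ if $d(v)\ll d(b)$ and, for some finite $s$ and $c$, the following has appreciable probability: the walk from $v$ is at $b$ at time $s$, and all earlier vertices have degree at most $c\,d(v)$. Let $\Gamma(v)\subseteq A(v)$ be the set of guards.

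\xhdr{Trimming} Suppose that an internal set of walks of finite length $s$ from $v$ to $u$ has appreciable probability $p$. Discard the walks that, at some time $i$, visit a vertex $x$ with $P^{s-i}(x,u)<p/2$. Stopping at the first such time shows that this loses at most $p/2$. Every vertex $x$ on a remaining walk satisfies $d(x)\le2d(u)/p$ and $A(u)\subseteq A(x)$. In particular, for each finite tuple $\vec a$ in $A(u)$, a sequence of $s$ slides from $(v,\vec a)$ follows one of the remaining walks with appreciable probability.

\medskip
For anchored tuples of finite length, write $\vec x\equiv\vec y$ if $D_t(\vec x,\vec y)\approx0$ for all finite $t$. A \emph{local isomorphism at $v$} is a bijection $g\colon A(v)\to A(g(v))$ such that $(v,\vec a)\equiv(g(v),g(\vec a))$ for all finite tuples $\vec a$ in $A(v)$. Such maps are closed under inverses and composition. They preserve $K$ and features up to infinitesimals, and degrees up to a factor $1+o(1)$. In particular, they preserve blocks.

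\begin{lemma}\label{local}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $(v,\vec a)\equiv(w,\vec b)$ with $\vec a$ in $A(v)$, then a local isomorphism at $v$ maps $(v,\vec a)$ to $(w,\vec b)$.
\item A local isomorphism $g$ at $v$ restricts to a local isomorphism at every $u\in A(v)$.
\item Such a map $g$ sends $\Gamma(v)$ onto $\Gamma(g(v))$. If $d(v)$ is finite, it preserves all edges at $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vec x\equiv\vec y$. By overspill, $D_t(\vec x,\vec y)\approx0$ for some infinite $t$. Composing optimal couplings, we can run any fixed finite sequence of moves from $\vec x$ and $\vec y$ so that, almost surely, corresponding states are equivalent at all times.

(a) Appending a given $a\in A(v)$ has appreciable probability. Hence $(v,\vec a,a)\equiv(w,\vec b,b)$ for some $b$, and $b\in A(w)$ because $D_0$ compares $\alpha$. A back-and-forth argument gives the bijection. Every finite tuple is obtained from an initial segment of the enumeration by appending repeated entries and deleting others.

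(b) Let $\vec a$ be in $A(u)$. By trimming, slides take $(v,u,\vec a)$ to $(u,u,\vec a)$ with appreciable probability. The equality pattern forces the coupled state to be $(g(u),g(u),g(\vec a))$. Now delete the second entry. Since $g$ preserves $K$, it maps $A(u)$ onto $A(g(u))$.

(c) For $b\in\Gamma(v)$, trim the walks that witness this and slide from $(v,b)$. The coupled walks end at $g(b)$ and have the same degrees up to a factor $2$. Thus $g(b)\in\Gamma(g(v))$, and the converse follows by symmetry. If $d(v)$ is finite and $vb$ is an edge, then one slide takes $(v,b)$ to $(b,b)$ with appreciable probability. So $g(v)g(b)$ is an edge.
\end{proof}

\subsection{Guards}
\begin{lemma}\label{chain}
For almost every $v$, all $a,b\in A(v)$ with $d(a)\le d(b)$ satisfy $b\in A(a)$.
\end{lemma}
\begin{proof}
It suffices to show $b\in A(a)$ or $a\in A(b)$, since in the second case $a$ and $b$ share a block. Fix an internal coloring as in (F1) for every finite $p$. This gives countably many induced subgraphs $Y$, each with an elimination forest of finite height. Given $v,a,b$, the pigeonhole principle yields one such $Y$ inside which both $a$ and $b$ are reached from $v$ in finitely many steps with appreciable probability. So fix $Y$, and let $p$ be the height of its forest.

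Let $w(x)$ be the $\pi$-weight of the subtree at $x$. Since $\sum_xw(x)\le p$, almost every $x$ in $Y$ satisfies $w(x)\lesssim\pi(x)$. By~\eqref{null}, we may assume this throughout $A(v)\cap Y$. Every walk in $Y$ from $v$ to $a$ contains a common ancestor of its ends. Hence one of the finitely many common ancestors $x$ satisfies $x\in A(v)$ and $a\in A(x)$. As $\pi(a)\le w(x)\lesssim\pi(x)$, we get $a\in[x]$. Likewise, $b\in[y]$ for an ancestor $y\in A(v)$ of $v$. By symmetry, assume that $y$ is an ancestor of $x$, possibly $x$ itself. We show $y\in A(x)$.

Let $U_\theta(x,y)$ be the set of descendants $u$ of $x$ with $K(u,x)\geq\theta$ and $K(u,y)\ge\theta$. Among these sets, those of weight less than $\eta\pi(x)$ have total weight at most $p\eta$. So for almost every $v$, there are $\theta,\eta$ with $\pi(U_\theta(x,y))\ge\eta\pi(x)$. Reversibility gives
\[
K^2(x,y)\ge\sum_{u\in U_\theta(x,y)}\frac{\pi(u)}{\pi(x)}K(u,x)K(u,y)\ge\eta\theta^2 .
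\]
Since $K^2=\sum_s(s+1)2^{-s-2}P^s$, some $P^s(x,y)$ with finite $s$ is appreciable.
\end{proof}

There is an infinite integer $\Lambda$ such that, for almost every $v$,
\begin{equation}\label{gap}
d(a)>2^\Lambda d(v)\qquad\text{for all }a\in A(v)\setminus[v].
\end{equation}
To see this, sample $(v,a)$ with probability $\pi(v)K(v,a)$, and let $p$ be the Loeb probability that $d(a)\lesssim d(v)$. The internal inequality $\Pr[d(a)\le2^jd(v)]\le p+1/j$ holds for all finite $j$, and hence for some infinite $j=\Lambda$. The pairs violating~\eqref{gap} are then null.

\begin{lemma}\label{guards}
Almost every $v$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Gamma(u)=\Gamma(v)$ for all $u\in[v]$. In fact, this holds for every vertex of $G$ and $H$.
\item If $a,b\in\Gamma(v)$ and $d(a)\le d(b)$, then $b\in[a]\cup\Gamma(a)$.
\item $|\Gamma(v)|<h$.
\end{enumerate}
\end{lemma}
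\begin{proof}
For (a), trim the walks from $u$ to $v$ and continue them to a guard of $v$.

For finite $j$, call a walk from $u$ \emph{light} if all its vertices except the last have degree at most $j\,d(u)$. Let $\Gamma_j(u)$ be the set of $b$ with $d(b)>2^\Lambda d(u)$ such that, for some $s\le j$, the light walks of length $s$ from $u$ to $b$ have probability at least $1/j$. These sets are internal and finite, and $\Gamma(v)=\bigcup_j\Gamma_j(v)$ for almost every $v$. Put $U_j(S)=\{u\colon S\subseteq\Gamma_j(u)\}$.

We claim that, for almost every $v$ and every finite nonempty $S\subseteq\Gamma(v)$, some finite $j$ satisfies
\begin{equation}\label{popular}
\pi(a)\lesssim\pi(U_j(S)),\qquad\text{where $a$ has least degree in $S$.}
\end{equation}
By Lemma~\ref{chain}, for large $j$ we have $v\in U_j(S)$ and $K(a,b)\ge1/j$ for all $b\in S$. For given $a$ and $j$, at most $2^j$ sets $S$ satisfy the latter condition. Hence the corresponding sets $U_j(S)$ of weight less than $\eta\pi(a)$ have total weight at most $2^j\eta$. Letting $\eta\to0$ proves the claim.

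For (b), take $S=\{a,b\}$. For each $u\in U_j(S)$, reverse the light walks from $u$ to $a$ and continue with the light walks from $u$ to $b$. The resulting walks have probability at least $\pi(u)/(j^2\pi(a))$. Sum over $u$, using~\eqref{popular} and the finitely many choices of the two lengths. We find that the walk from $a$ reaches $b$ with appreciable probability through vertices of degree at most $d(a)$. This proves (b).

For (c), suppose that $|S|=h$. Sample $u$ from $\pi$ conditioned on $U_j(S)$. For each $b\in S$, sample a walk from $u$ conditioned on being one of the light walks to $b$. Without their last vertices, these walks form a connected set of at most $hj$ vertices that is adjacent to all of $S$. Its vertices $x$ satisfy $\pi(x)\le j2^{-\Lambda}\pi(a)$, so it avoids $S$. By stationarity, it contains a given such $x$ with probability at most $hj^2\pi(x)/\pi(U_j(S))\approx0$. Thus any finite number of independent samples are pairwise disjoint with probability $\approx1$. This contradicts almost wideness.
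\end{proof}

Next, we shorten chains of guards by a shifting argument~\cite{Baker} that uses only degrees, and therefore treats $G$ and $H$ alike. Divide the line into intervals of length $\Lambda$, with a uniform offset in $\{0,\dots,\Lambda-1\}$. Discard each interval independently with probability $\varepsilon$. Let $Z$ be the set of vertices $v$ of $G$ and $H$ for which $\log_2d(v)$ lies in a retained interval, at infinite distance from its ends.

Put $\Gamma^Z(v)=\Gamma(v)\cap Z$. The \emph{rank} of $v\in Z$ is the supremum of the lengths $r$ of the chains $v=v_0,\dots,v_r$ with $v_{i+1}\in\Gamma^Z(v_i)$. The set $Z$ is a union of blocks, and rank is constant on blocks. By Lemma~\ref{local}, local isomorphisms preserve both $Z$ and rank.

\begin{lemma}\label{rank}
For some outcome, $\pi(V(G)\setminus Z)\le\varepsilon$ and almost every vertex in $Z$ has finite rank.
\end{lemma}
\begin{proof}
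Each vertex lies in $Z$ with probability $1-\varepsilon$. Fix $v$ such that~\eqref{gap} and Lemma~\ref{guards} hold throughout $A(v)$. We maintain a set of pending blocks, initially $\{[v]\}$. In each step, remove a pending block $C$ whose degrees have the least order of magnitude. If $C\subseteq Z$, add all blocks that meet $\Gamma(C)$.

After this step, every pending block meets $\Gamma(C)$. Indeed, by induction, $C$ and the other previously pending blocks meet the guard set of the preceding block, so Lemma~\ref{guards}(b) applies. Hence fewer than $h$ blocks are ever pending. By~\eqref{gap}, the successive blocks lie in different intervals. Each is therefore discarded with conditional probability at least $\varepsilon$, and $h$ consecutive discards end the process. So it ends almost surely. Every chain from $v\in Z$ visits only processed blocks, each at most once. Fubini's theorem gives the required outcome.
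\end{proof}

Fix this outcome. Let $V_r$ be the set of vertices of $G$ of rank $r$, and let $V_{\le r}=V_0\cup\dots\cup V_r$.

\subsection{Averaging inside blocks}
\begin{lemma}\label{cells}
For all $\theta,\zeta$, there is an internal partition of $V(G)$ into cells of bounded finite size, each connected under the relation $L_\theta$, with the following property. For all $u$ outside a set of weight at most $\zeta$, the set $L_\theta(u)$ lies in the cell of $u$.
\end{lemma}
\begin{proof}
By trimming, there is a finite $j$ such that each $u'\in L_\theta(u)$ is reached from $u$ with probability at least $1/j$, at some time $s\le j$, by walks whose vertices all have degree at most $j\,d(u)$. For every pair $(u,u')$, independently sample a walk conditioned on this event. If $d(x)\le j\,d(u)$, then $P^i(u,x)\le jP^i(x,u)$. Since $|L_\theta(u)|\le1/\theta$, the expected number of sampled walks through any vertex $x$ is at most $c=j^2(j+1)/\theta$.

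Discard a walk if one of its vertices lies on more than $b$ other walks. For each walk, this has probability at most $(j+1)c/b$. For large finite $b$, there is thus an outcome in which the starting vertices of discarded walks have weight at most $\zeta/2$. The remaining walks form a subgraph of $G$ with finite maximum degree.

Let each remaining walk from $u$ contribute weight $\pi(u)$ to each of its vertices. The total weight is at most $(j+1)/\theta$. By (F2), we can delete vertices of weight at most $\zeta/2$ so that all components have bounded finite size. Join $u$ and $u'$ if their walk is still intact, and take the components of this relation as cells.
\end{proof}

These cells have no counterpart in $H$. We replace them by a locally computed Reiter function, in the spirit of~\cite{Schramm}.

\begin{lemma}\label{reiter}
For all $\theta,\eta'$, there are $\theta'$ and an internal Markov kernel $F$ on the vertices of $G$ and $H$ such that
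\begin{enumerate}[label=(\alph*)]
\item $F(u,\cdot)$ is supported on $L_{\theta'}(u)$;
\item $F(g(u),g(v))\approx F(u,v)$ for every local isomorphism $g$ at $u$ and all $v\in A(u)$;
\item for all $u\in V(G)$ outside a set of measure at most $\eta'$, every $\tilde u\in L_\theta(u)$ satisfies $\|F(u,\cdot)-F(\tilde u,\cdot)\|_1\le\eta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{cells} with $\theta/2$ and $\zeta=\theta\eta'^2/5$. Choose $\theta'\le1/4$ such that the cell of each $u$ lies in $L_{2\theta'}(u)$. The symmetric cutoff
\[
c_\theta(u,v)=\min\Big\{1,\ \Big(\tfrac2\theta\min\{K(u,v),K(v,u)\}-1\Big)_+\Big\}
\]
is continuous in $K$, equals $1$ on $L_\theta$, and vanishes outside $L_{\theta/2}$. Put $\kappa(u,v)=K(u,v)c_\theta(u,v)$, $\sigma=\zeta\theta'$, and $\psi(z)=\sqrt{z^2+\sigma^2}-\sigma$. On the convex set of Markov kernels $F\le c_{2\theta'}$ on $G$, consider
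\[
\Phi(F)=\sum_{u,\tilde u}\pi(u)\kappa(u,\tilde u)\sum_v\psi\big(F(u,v)-F(\tilde u,v)\big).
\]
Sending each vertex to a fixed representative of its cell is feasible and gives $\Phi\le2\zeta$.

Use the Euclidean norm given by $\|F\|^2=\sum_{u,v}\pi(u)F(u,v)^2$. The feasible set has diameter at most $\sqrt2$. Since $\pi(u)\kappa(u,\tilde u)$ is symmetric, the gradient of the convex function $\Phi$ is
\[
\nabla\Phi(F)(u,v)=2\sum_{\tilde u}\kappa(u,\tilde u)\,\psi'\big(F(u,v)-F(\tilde u,v)\big),
\]
and it is $(4/\sigma)$-Lipschitz. Run projected gradient descent from the identity kernel with step size $\sigma/4$. After $j$ steps, the value is within $4/(\sigma j)$ of the minimum~\cite[Chapter~10]{Beck}. So finitely many steps give $\Phi(F)\le3\zeta$. As $|z|\le\psi(z)+\sigma$ and rows have at most $1/\theta'$ nonzero entries,
\[
\sum_{u,\tilde u}\pi(u)\kappa(u,\tilde u)\,\|F(u,\cdot)-F(\tilde u,\cdot)\|_1\le5\zeta .
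\]
Since $\kappa\ge\theta$ on $L_\theta$, Markov's inequality gives (c).

Run the same steps on $H$. The projection acts row by row. It is jointly continuous in the row and in the upper bounds, because the bound at $v=u$ equals $1$. Each row of $F$ is thus computed by a fixed continuous, permutation-equivariant rule from boundedly many values of $K$ inside the block. This gives (b).
\end{proof}

\subsection{Rounding}
Call an alignment \emph{$\theta$-correct at $v$} if it is defined on $L_\theta(v)\cup\Gamma^Z(v)$ and agrees there with a local isomorphism at $v$.

\begin{lemma}\label{round}
For all finite $r$, all $\theta\le1/2$, and all $\eta$, there is an internal rank-preserving alignment with domain in $V_{\le r}$ that is $\theta$-correct at all vertices of $V_{\le r}$ outside a set of measure at most $\eta$.
\end{lemma}
\begin{proof}
We use induction on $r$, starting from the empty map for $r=-1$. Choose finite $T$ and $\rho$ with $4/\sqrt T\le\eta/10$ and $T/\rho\le\eta/10$. Choose $\eta'$ small in terms of $T,\rho,\theta,\eta$, as specified in Step~4. Take $F$ and $\theta'$ from Lemma~\ref{reiter}, and put $\zeta=\eta\theta'/10$.

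\xhdr{Step 1: A fractional matching} Suppose first that $r>0$. For $v\in V_r$, let $\vec a$ list $\Gamma^Z(v)$ in a fixed internal order that extends the order by degree, and let $a$ be its first entry. By Lemma~\ref{guards}, we can choose $\theta_1\le\theta$ such that, for all $v\in V_r$ outside a set of measure $\zeta/3$, the tuple $\vec a$ is finite, lies in $L_{\theta_1}(a)\cup\Gamma^Z(a)$, and $K(v,a)\ge\theta_1$.

Let $f$ be given by the induction hypothesis for $\theta_1$ and error $\min\{\zeta\theta_1/3,\eta/2\}$. By~\eqref{null} and inner regularity, there is an internal set $U\subseteq V_r$ of such vertices, with $\pi(V_r\setminus U)\le\zeta$, on which $v\mapsto\vec a$ is internal and
\[
(a,\vec a)\equiv(f(a),f(\vec a)).
\]
Here we use that $\Gamma^Z(v)$ is a measurable choice among the finitely many subsets of some $\Gamma_j(v)$.

Let $j=\lceil\log_2(2/\theta_1)\rceil$. For each tuple $\vec a$ that occurs on $U$, perform a uniform number in $\{0,\dots,j\}$ of slides from $(a,\vec a)$. Let $R_{\vec a}(v)$ be the probability of ending at $(v,\vec a)$. Define $R'_{\vec a}(w)$ in the same way from $(f(a),f(\vec a))$. By overspill, there are an infinite $\tau$ and an internal family of couplings $\mu_{\vec a}$ of the final states under which $\E D_\tau\le\tau^{-2}$.

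For $r=0$, let $f$ and $\vec a$ be empty, and let $U\subseteq V_0$ be internal with $\pi(V_0\setminus U)\le\zeta$. Put $R_{\vec a}=\pi_G$ and $R'_{\vec a}=\pi_H$. A coupling as above exists because $\Delta_k(G,H)\le1/k$.

In both cases, if $v\in U$ has guard tuple $\vec a$ and $D_\tau((v,\vec a),(w,f(\vec a)))\le1/\tau$, set
\[
M(v,w)=\frac{\mu_{\vec a}\big((v,\vec a),(w,f(\vec a))\big)}{\max\{R_{\vec a}(v),R'_{\vec a}(w)\}}.
\]
Otherwise, set $M(v,w)=0$. The row sums of $M$ are at most $1$. If $M(v,w)>0$, then Lemma~\ref{local} gives $\Gamma^Z(w)=f(\Gamma^Z(v))$. As $f$ is injective, only one tuple $\vec a$ contributes to each column. So the column sums are at most $1$ as well.

We claim that the row sum is $\approx1$ for almost every $v\in U$. For $r=0$, this is immediate, since equivalent vertices have the same degree up to a factor $1+o(1)$. For $r>0$, slides are reversible with respect to $d(v)\omega(v,\vec a)$. Hence
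\[
R_{\vec a}(v)=\frac{d(v)\,\omega(v,\vec a)}{d(a)\,\omega(a,\vec a)}\,q(v),
\]
where $q(v)$ is the probability that the same random number of slides takes $(v,\vec a)$ to $(a,\vec a)$. Both values of $\omega$ are appreciable, and so is $q(v)$, by trimming. Moreover, $q(v)$ is the probability of an equality pattern, so equivalence preserves it up to an infinitesimal. Therefore $R'_{\vec a}(w)/R_{\vec a}(v)\approx1$ whenever $M(v,w)>0$, and $\pi(v)/R_{\vec a}(v)\lesssim\pi(a)$.

Each coupling puts mass at most $1/\tau$ on pairs with $D_\tau>1/\tau$. The $\pi$-weighted loss in the row sums caused by these pairs is thus at most a finite multiple of $\tau^{-1}\sum_{\vec a}\pi(a)$. The internal family of values $K(a,a_i)$ has an appreciable minimum, so each vertex $a$ is the first entry of boundedly many tuples. Hence the loss is infinitesimal, and the claim follows.

\xhdr{Step 2: A random bipartite graph} For each pair with $M(v,w)>0$, choose a map $g_{vw}$ on $L_{\theta'}(v)$ that sends $v$ to $w$ and, together with $f$ on $\Gamma^Z(v)$, extends to a local isomorphism at $v$. The choice can be made internally. Indeed, for each finite $t$, Lemma~\ref{local}(a) provides for every pair a map whose associated tuples have $D_t\le1/t$, and overspill applies.

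We use a form of correlated sampling~\cite{KT}. Take an internal Poisson process of \emph{points} $(v,w,z,s)$ with intensity $M(v,w)\,dz\,ds$, where $0<z\le1$ and $0\le s\le T$. For each $u$ with $F(u,v)\ge z$, the point creates an edge with \emph{time} $s$ between $u$ and $g_{vw}(u)$. We say that it \emph{reaches} these vertices. Let $B$ be the resulting bipartite multigraph. Its edges join vertices of rank $r$ whose weights agree up to a factor $1+o(1)$. Almost surely, the times at each vertex are distinct.

Points reach $u\in V(G)$ at rate $\lambda_u=\sum_{v,w}F(u,v)M(v,w)\le1$. Since $F\le K/\theta'$ and $V_r$ is a union of blocks, Step~1 gives
\begin{equation}\label{deficit}
\int_{V_r}(1-\lambda_u)\,d\pi(u)\le\zeta/\theta'=\eta/10 .
\end{equation}
Now let $x\in V(H)$. By Lemma~\ref{reiter}(b), a point with given $v,w$ reaches $x$ exactly when $z\le F(x,w)+o(1)$. It never does so unless $w$ lies in the finite set $L_{\theta'/2}(x)$. Since the column sums of $M$ are at most $1$, points reach $x$ at rate $\lambda_x\le1+o(1)$. For the same reason, if $x,\tilde x$ are both in $H$, then the points that reach exactly one of them arrive at rate at most
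\begin{equation}\label{split}
\|F(x,\cdot)-F(\tilde x,\cdot)\|_1+o(1).
\end{equation}
The row sums give the same bound in $G$.

\xhdr{Step 3: A nearly perfect matching} Run $\rho$ rounds of the Gale--Shapley algorithm on $B$; truncation of this algorithm was studied in~\cite{FKPS}. A vertex of $G$ is \emph{active} if it is unmatched and has an edge that has not been rejected. In each round, every active vertex proposes along its \emph{earliest} such edge. Every vertex of $H$ holds the \emph{latest} of its new proposals and its previously held edge, and rejects the others.

In any round, a vertex of $H$ rejects at most as many edges as it receives. So the weight of the active vertices is nonincreasing, up to a factor $1+o(1)$. After the first round, every active vertex has just been rejected, and each edge is rejected at most once. Since $\E\sum_{u\in V(G)}\pi(u)\deg_B(u)\le T$, the expected active weight at the end is at most $T/\rho+o(1)$.

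Let $t(x)$ be the time of the edge matching $x$. For unmatched vertices, put $t(x)=T$ in $G$ and $t(x)=0$ in $H$. Let $N_x(s)$ count the edges at $x$ with time less than $s$. If $u\in V(G)$ is inactive, then each edge $ux$ earlier than $t(u)$ has been rejected, and so it is earlier than $t(x)$. Therefore
\[
\sum_{u\text{ inactive}}\pi(u)N_u(t(u))\le(1+o(1))\sum_{x\in V(H)}\pi(x)N_x(t(x)).
\]
Doob's inequality gives $\E\sup_{s\le T}|N_x(s)-\lambda_xs|\le2\sqrt T+o(1)$ for every vertex $x$. Matched vertices have equal times and nearly equal weights, so
\[
\E\sum_{u\text{ inactive}}\pi(u)\lambda_u\,t(u)\ \le\ \E\sum_{u\in V(G)\text{ matched}}\pi(u)\,t(u)+4\sqrt T+o(1).
\]
Subtract the matched terms of the left side, divide by $T$, and use~\eqref{deficit}. The inactive unmatched vertices of $V_r$ then have expected measure at most $\eta/10+4/\sqrt T$. In total, the unmatched part of $V_r$ has expected measure at most $3\eta/10$.

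\xhdr{Step 4: Nearby vertices make the same choice} Call a vertex $x$ \emph{split} if some point reaches exactly one of $x$ and $\tilde x$, for some $\tilde x\in L_{\theta/2}(x)$ with $\|F(x,\cdot)-F(\tilde x,\cdot)\|_1\le2\eta'$. By~\eqref{split}, each vertex is split with probability at most $5T\eta'/\theta$.

If a random set of vertices has expected weight $p$, then its neighborhood in $B$ has expected weight at most $\sqrt{2p(T^2+T)}+o(1)$. This follows from the Cauchy--Schwarz inequality and the second moment of the Poisson degrees. Apply this bound $2\rho$ times. For $\eta'$ small enough, depending only on $T,\rho,\theta,\eta$, the vertices that violate Lemma~\ref{reiter}(c) or lie within $B$-distance $2\rho$ of a split vertex have expected measure at most $\eta/10$.

Let $u\in V_r$ be any other vertex, and let $\tilde u\in L_\theta(u)$. Every image $(x,\tilde x)$ of $(u,\tilde u)$ under a local isomorphism satisfies $\tilde x\in L_{\theta/2}(x)$ and $\|F(x,\cdot)-F(\tilde x,\cdot)\|_1\le2\eta'$. If $x$ is not split, then $x$ and $\tilde x$ are reached by the same points. By Lemma~\ref{local}(b), the two edges created by such a point lead to another image of $(u,\tilde u)$.

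By induction, every walk in $B$ of length at most $2\rho$ from $u$ has a counterpart from $\tilde u$ with the same edge times, and corresponding vertices have the same sets of incident times. These data determine the outcome of $\rho$ rounds. Hence, if $u$ is matched through a point $(v,w,z,s)$, then all of $L_\theta(u)$ is matched through that point, and thus by $g_{vw}$. Since $u\in[v]$ and $\Gamma^Z(u)=\Gamma^Z(v)$, the union of $f$ and the matching is $\theta$-correct at $u$.

Choose an outcome in which the exceptional part of $V_r$ has measure at most $\eta/2$. The union is injective, because $f$ uses only ranks below $r$ and the matching uses only rank $r$.
\end{proof}

\xhdr{Completing the proof} Bounded expansion gives a constant $c$ such that every $n'$-vertex subgraph of $G$ has at most $cn'$ edges. The vertices of degree greater than $d$ therefore span at most $2cm/d$ edges. So almost every edge $ub$ has an end $u$ of finite degree. Its other end $b$ then lies in $[u]\cup\Gamma(u)$. Choose $\theta$ such that $b\in L_\theta(u)\cup\Gamma(u)$ for all but an $\varepsilon$-fraction of the edges.

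By Lemma~\ref{rank}, some finite $r$ satisfies $\pi(V_{\le r})\ge1-2\varepsilon$. Apply Lemma~\ref{round} with $\eta=\varepsilon$. At most a $6\varepsilon$-fraction of the edges meet a vertex that is outside $V_{\le r}$ or at which the alignment is not $\theta$-correct. By Lemma~\ref{local}(c), all remaining edges are preserved, and their feature costs are infinitesimal. The alignment thus costs at most $7\varepsilon+o(1)$. Taking $\varepsilon=\varepsilon_0/8$ gives the contradiction. \qed

\section{Proof of Corollary~\ref{examples}}\label{app:examples}
The three classes have balanced separators of size $O(n^{1-c})$ for some $c>0$~\cite{AST,DEW,MTTV}. Hence they have bounded expansion~\cite{DN}, and recursive separation shows that their bounded-degree parts are hyperfinite. It remains to check almost wideness.

A class that excludes $K_p$ as a topological minor is almost wide with $h=p$, because $\binom p2$ of the connected sets would supply the paths of a subdivided $K_p$. This covers (a). Such a class also has bounded expansion~\cite{NOdM}, which gives the last statement of the corollary.

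For (b), take $h=3$. The $N$ connected sets yield a subdivision of $K_{3,N}$ with $O(rN)$ edges. Its crossing number is $\Omega(N^2)$, whereas the drawing has $O(prN)$ crossings. So $N$ is bounded.

For (c), take $h=p3^q+1$, and scale the smallest of the $h$ balls to radius $1$. If one of the connected sets contains a ball of radius at least $1/(2r)$, then it contains such a ball within distance $1$ of this unit ball. By volume, this happens for boundedly many sets. For large $N$, some set therefore has a union of diameter at most $1$. Fix a point of this union. Each of the $h$ balls contains a unit ball lying within distance $3$ of that point. Comparing volumes gives $h\le p3^q$, a contradiction.

Finally, set $\varepsilon'=\gamma/(k2^{k+5})$ and test whether $\Delta_k(G,H)\le\gamma$. \qed

\section{Proofs of Theorems~\ref{neural} and~\ref{kernel}}\label{app:neural}
\begin{proof}[Proof of Theorem~\ref{neural}]
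Induction on $t$, using optimal couplings, gives $\|f^{(t)}(\vec x)-f^{(t)}(\vec y)\|\le D_t(\vec x,\vec y)$. The same argument applies to the output.

For a finite family, let $f^{(0)}(\vec x)$ list the values $D_0(\vec x,\vec y)$ over all states $\vec y$ of the family. Suppose that $f^{(t)}$ realizes $D_t$ isometrically on these states. For each move and each pair of states, Kantorovich duality provides a $1$-Lipschitz potential attaining the transport distance. It is a function of $f^{(t)}$ and extends to a $1$-Lipschitz function on the whole vector space. Use these potentials as the coordinates of $\mathrm{agg}_{t,Q}$, and merge by concatenation. Then $f^{(t+1)}$ realizes $D_{t+1}$. The output is handled in the same way.

Follow this network by the $(1/\gamma)$-Lipschitz function $\Psi(\xi)=\min_G\{y(G)+\|\xi-\mathrm{out}(G)\|/\gamma\}$, where $G$ ranges over the family. By~\eqref{twosided}, $y(H)-\varepsilon\le\Psi(\mathrm{out}(H))\le y(H)$ for every member $H$.
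\end{proof}

\begin{proof}[Proof of Theorem~\ref{kernel}]
Let $s$ be large and even, and let $N=2^{2s+1}$. For $x\in\{0,1\}^s$, define a graph $T(x)$ with one \emph{center}. For each $i\in[s]$, put $\ell_i=2^{2i+x_i}$ and add $N/\ell_i$ \emph{hubs}, each joined to the center by $\ell_i$ paths of length two. This graph has treewidth two, and it has $N$ paths for each coordinate.

By the Gilbert--Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^s$ of dimension $s/2$ whose dual has minimum distance at least $s/10$. Let $G_z$ be the disjoint union of the graphs $T(x)$ for $x\in z+C$. It has $m=2sN|C|=2^{\Theta(s)}$ edges. For each unit vector $e_i$, we have $\ed(G_z,G_{z+e_i})\le1/s$.

Consider an alignment of $G_z$ with $G_{z'}$ of cost $c$. By~\eqref{beta}, the vertices with $\beta>1/4$ have total degree at most $16cm$. So all but a $34c$-fraction of the $m/2$ paths are preserved and have $\beta\le1/4$ at both ends. The degrees of these ends change by a factor between $3/4$ and $4/3$. For such a path in coordinate $i$ of $T(x)$, the center is therefore mapped to the center of some $T(x')$, and the hub to a hub of $T(x')$ with the same degree. This forces $x_i=x'_i$. Consequently,
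\[
\ed(G_z,G_{z'})\ge\frac1{34s}\min_{x\in z+z'+C}|x|,
\]
where $|x|$ is the Hamming weight. Fewer than $2^{0.47s}$ vectors have weight at most $s/10$. Hence independent uniform $z,z'$ satisfy $\ed(G_z,G_{z'})\ge1/340$ with probability at least $1/2$.

Let $\varphi(z)$ be the image of $G_z$ in the Hilbert space. We conclude as in~\cite{KN}. Since $\varphi$ is constant on cosets of $C$, its Fourier transform is supported on $C^\perp$. Thus
\[
\E_{z,i}\|\varphi(z)-\varphi(z+e_i)\|^2=\frac4s\sum_{\xi\in C^\perp}|\xi|\,\|\hat\varphi(\xi)\|^2\ \ge\ \frac15\,\E_{z,z'}\|\varphi(z)-\varphi(z')\|^2\ \ge\ \frac1{10}.
\]
So some pair at edit distance at most $1/s=O(1/\log m)$ has images at distance at least $1/4$.
\end{proof}

\end{document}
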